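# PRODUCTS OF EIGENVALUE SEPARATIONS LIMIT EVERY MATRIX–VECTOR SOLVER FOR REAL LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For normal matrices, Ipsen bounded the minimal residual norm in a Krylov space by products of relative eigenvalue separations. It is shown that such products limit all algorithms that access a real matrix through matrix–vector products, including algorithms that are adaptive, randomized and know the spectrum.

Suppose that $k$ products suffice to attain a relative residual $\varepsilon\le 1/2$, with probability $1/2$, for every real symmetric positive definite system with prescribed eigenvalues. Then MINRES attains $\varepsilon$ for all these systems in $O(k\log^4(2k))$ iterations. Nothing is assumed about dimension, condition number, gaps or multiplicities. The same holds for LSQR and real nonsingular matrices with prescribed singular values. For symmetric indefinite matrices the bound is $O(k\log^3(2k/\gamma))$, where $\gamma$ is the smallest normalized distance between distinct eigenvalues or from an eigenvalue to zero. All statements concern exact arithmetic.

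**Key words.** linear system, MINRES, LSQR, Vandermonde matrix, matrix–vector complexity, randomized algorithm

**AMS subject classification.** 15B52, 41A17, 65F10, 68Q17.

## 1. Introduction.

Let $A$ be real symmetric and nonsingular, with eigenvalues $\lambda=(\lambda_1,\dots,\lambda_n)$. After $i$ iterations on $Ax=b$, the relative residual norm of MINRES [14] is at most

$$\psi_i(\lambda)\equiv\min_{\deg p\le i,\ p(0)=1}\ \max_j|p(\lambda_j)|.$$

If $A$ has at most $i$ distinct eigenvalues then $\psi_i=0$. Otherwise [9, 11]

$$\frac1{\psi_i(\lambda)}=\min_t\sum_{j=0}^i|\ell_j(t)|,\qquad \ell_j(t)\equiv\prod_{l\ne j}\frac{t_l}{t_l-t_j},\tag{1.1}$$

where $t=(t_0,\dots,t_i)$ ranges over all choices of $i+1$ distinct eigenvalues. The $\ell_j(t)$ form the first row of an inverse Vandermonde matrix. Their reciprocals are the products of relative separations in Ipsen's bounds [10, §§5, 6].

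Ipsen [10, §1] points out that a lower bound on the minimal residual norm applies to every method whose iterates lie in the Krylov space. This leaves out randomized block methods, preconditioners built from random products, and methods for the normal equations. We ask whether eigenvalue separations limit these too. Is there a spectrum on which MINRES is slow, while some other use of matrix–vector products is fast?

For deterministic algorithms the answer is essentially no, as Chou [6] and Nemirovsky [13] showed. Their adversary arguments do not cover randomized algorithms, for which the available bounds concern classes of matrices. Braverman, Hazan, Simchowitz and Woodworth [3] used Wishart matrices to show that positive definite systems with condition number $\kappa$ can require $\sqrt\kappa/\operatorname{polylog}\kappa$ products. Dereziński, Epperly and Meyer [7], building on [5], obtained the order $\sqrt\kappa\log(1/\varepsilon)$, and $\kappa\log(1/\varepsilon)$ for general matrices; see also [18]. Closest to our question is [4, Theorem 1.7], which relates polynomial approximation on a compact set to the class of all normal matrices with eigenvalues in that set.

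In these results the hard matrix is chosen from the class, and so are its dimension and multiplicities. We prescribe the entire spectrum. Let

$$N_\varepsilon(\lambda)\equiv\min\{i:\psi_i(\lambda)\le\varepsilon\}.$$

Our main result, Theorem 5.2, says that if a randomized algorithm attains a relative residual $\varepsilon\le1/2$ with $k$ products on all real positive definite systems with eigenvalues $\lambda$, then

$$N_\varepsilon(\lambda)\le c\,k\log^4(2k),$$

where $c$ is an absolute constant. Thus (1.1) determines the matrix–vector complexity of every positive spectrum, up to logarithms of that complexity. We do not claim that the logarithms are necessary.

The proof compares $A$ with singular matrices, on which every solver almost always fails. The comparison works by moving two equal eigenvalues to the origin, in the manner of knot insertion for splines [2, 12]. A typical real matrix has no equal eigenvalues, and this is the main difficulty. We overcome it by moving an eigenvalue until it collides with a neighbour. A maximum principle controls the motion, however irregular the spectrum.

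### 1.1. Overview.

In §2 the lower bound is reduced to an inequality for an explicit space of functions of the eigenvalues.

In §3 we treat a model problem, where the eigenvalues fill a union of intervals. Here the argument is short and gives the sharp convergence factor.

In §4 we prove the maximum principle. It is applied in §5 to positive definite matrices and to matrices with prescribed singular values, and in §6 to indefinite matrices.

Auxiliary results are proved in §7.

### 1.2. Notation.

The norm $\|\cdot\|$ is the Euclidean norm. Logarithms without a subscript are natural, and constants in $O(\cdot)$ are absolute. We consider two models, in which $O,O_1,O_2$ are independent Haar distributed orthogonal matrices of order $n$.

* *Symmetric model.* Here $A_\lambda\equiv O\operatorname{diag}(\lambda)O^T$, and a product maps $v$ to $Av$.
* *General model.* Here $\lambda_j\ge0$ are the squared singular values, $A_\lambda\equiv O_1\operatorname{diag}(\sqrt\lambda)O_2^T$, and a product maps a pair $(v,v')$ to $(Av,A^Tv')$.

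In the general model, $i$ iterations of LSQR [15] take at most $2i$ products and give a relative residual norm of at most $\psi_i(\lambda)$.

An *algorithm* chooses each query, and its output $x$, as a Borel function of $b$, the earlier answers and a random seed. It may depend on the prescribed spectrum. An algorithm is *checked* if its last product computes $Ax$. One additional product makes any algorithm checked. For a fixed checked algorithm with $k\ge1$ products and a fixed $b\ne0$, put

$$P(\lambda,\varepsilon)\equiv\Pr\{\|b-A_\lambda x\|\le\varepsilon\|b\|\}.$$

When we vary $\lambda$ in this expression, the algorithm stays the same.

## 2. A Solver Can Be Compared With Itself on Singular Matrices.

We show that linear inequalities for a certain function space carry over to success probabilities.

Let $J$ be a compact interval that contains $0$ and all $\lambda_j$. In the general model take $J\subset[0,\infty)$. Denote by $\mathcal F_r$ the complex linear span of the functions

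$$\mu\mapsto\prod_{i=1}^n\chi(\mu_i),\qquad\mu\in J^n,$$

where $\chi:J\to\mathbb C\setminus\{0\}$ is continuous and $\chi^{-2}$ is a polynomial of degree at most $r$.

**THEOREM 2.1.** *Let $\Sigma\subset J^n$ be compact, and suppose that*

$$|\Phi(\lambda)|\le B\max_{\Sigma}|\Phi|\qquad\text{for all }\Phi\in\mathcal F_{2k}.$$

*Then, in both models, every checked algorithm with $k$ products satisfies*

$$P(\lambda,\varepsilon)\le B\sup_{\mu\in\Sigma}P(\mu,\varepsilon).$$

*Proof.* By the Hahn–Banach and Riesz theorems there is a complex measure $\nu$ on $\Sigma$, of total variation at most $B$, with $\Phi(\lambda)=\int\Phi\,d\nu$ for all $\Phi\in\mathcal F_{2k}$. Since $\mathcal F_{2k}$ is closed under conjugation, we can replace $\nu$ by its real part.

Lemma 7.1 shows that, for any $k$ fixed queries, the law of the answers from $A_\lambda$ is the $\nu$-integral of the laws of the answers from $A_\mu$. Lemma 7.2 extends this to adaptive queries. For a fixed seed, the success of a checked algorithm is determined by the answers. Averaging over the seed gives $P(\lambda,\varepsilon)=\int P(\mu,\varepsilon)\,d\nu(\mu)$. □

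For a singular matrix, the residual norm is at least the norm of the projection of $b$ onto the left null space. This space is uniformly distributed. Hence, for $n\ge4$,

$$P(\mu,\varepsilon)\le\begin{cases}\sqrt n\,\varepsilon&\text{if $\mu$ has a zero entry},\\ n\varepsilon^2/2&\text{if $\mu$ has two zero entries}.\end{cases}\tag{2.1}$$

Indeed, one coordinate of a uniform unit vector has density at most $\sqrt{n/(2\pi)}$. Two coordinates have norm at most $\varepsilon\le1$ with probability $1-(1-\varepsilon^2)^{(n-2)/2}$.

The next lemma contains all that we need to know about $\mathcal F_r$.

**LEMMA 2.2.** *For every $\Phi\in\mathcal F_r$ there is a function $\Psi(\mu;z)$, smooth in $\mu\in J^n$ and polynomial of degree at most $r$ in $z$, with the following properties.*

*(a) $\Psi(\mu;0)=\Phi(\mu)$.*

*(b) If $\mu_i=\mu_l$ for some $i\ne l$, then $\Psi(\mu;\mu_i)=\Phi(\mu')$, where $\mu'$ has zeros in place of these two entries.*

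*(c)* $\displaystyle\frac{\partial}{\partial\mu_i}\big[\Psi(\mu;\mu_i)\big]=\frac12\,\frac{\partial\Psi}{\partial z}(\mu;\mu_i)$.

*Proof.* Write $\Phi$ as a linear combination of products, and treat each term separately. For $\Phi=\prod\chi(\mu_i)$ and $p=\chi^{-2}$, put

$$\Psi(\mu;z)\equiv\frac{p(z)}{p(0)}\prod_i\chi(\mu_i).$$

Then (a) is clear, (b) follows from $p\chi^2=1$, and (c) follows from $(p\chi)'=\frac12p'\chi$. □

Relations of the form (c) are known as quasi-invariance conditions in the theory of deformed Calogero–Moser operators [17]. Here (c) is used to transport the information in (b) to spectra without multiple entries.

## 3. A Model Problem: Eigenvalues That Fill Intervals.

We first consider spectra in which eigenvalues have close neighbours.

Let $S$ be a finite union of nondegenerate compact real intervals with $0\notin S$. Let $\omega$ be the density of its equilibrium measure, and let $g_S$ be the value at $0$ of its Green function with pole at infinity. A polynomial $q$ of degree at most $r$ satisfies

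$$|q'(s)|\le\pi r\,\omega(s)\max_S|q|\quad(s\in\operatorname{int}S),\qquad |q(0)|\le e^{rg_S}\max_S|q|.\tag{3.1}$$

The first inequality is due to Baran [1] and Totik [19]. It extends from real to complex coefficients on multiplying $q$ by a unimodular constant and taking the real part. The second is the Bernstein–Walsh inequality [16].

**THEOREM 3.1.** *Suppose $S$ can be partitioned into intervals, each of which has equilibrium measure at most $1/(20k)$ and contains at least two entries of $\lambda$. Then, in both models, every checked algorithm with $k$ products satisfies*

$$P(\lambda,\varepsilon)\le n\,\big(\varepsilon e^{kg_S}\big)^2.$$

*Proof.* Let $\Phi\in\mathcal F_{2k}$, and let $\beta$ be the maximum of $|\Phi|$ over the points of $J^n$ with at least two zero entries. In each interval of the partition let one entry of $\lambda$ range over the closure of that interval, and keep all other entries fixed. Let $M$ be the maximum of $|\Psi(\mu;z)|$ over the resulting $\mu$ and all $z\in S$.

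Take such a pair $(\mu,z)$, and let $\mu_i$ be the mobile entry in the interval that contains $z$. By (3.1), moving $z$ to $\mu_i$ changes $\Psi$ by at most $\pi M/10$. Next move $z$ and $\mu_i$ together to a fixed entry in the same interval. By Lemma 2.2(c) this changes $\Psi$ by at most $\pi M/20$. By Lemma 2.2(b) the final value has modulus at most $\beta$.

Hence $M\le\beta+3\pi M/20$, so $M\le2\beta$. Lemma 2.2(a) and (3.1) give $|\Phi(\lambda)|\le2e^{2kg_S}\beta$. Apply Theorem 2.1 and (2.1). □

Therefore success with probability $1/2$ requires $\varepsilon\ge e^{-kg_S}/\sqrt{2n}$. The exponent is sharp, because $e^{-g_S}$ is the asymptotic convergence factor of MINRES for spectra in $S$ [8].

**EXAMPLE 1.** For $S=[1,\kappa]$ the hypothesis can be met with $n=40k$ distinct eigenvalues. Success with probability $1/2$ then requires

$$\varepsilon\ge\frac1{\sqrt{80k}}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k.$$

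## 4. Eigenvalues Can Be Moved Even When They Are Far Apart.

Theorem 3.1 does not capture the effect of outliers or of geometrically spaced eigenvalues. For these we replace (3.1) by a maximum principle whose weights are small powers of the Vandermonde coefficients $\ell_j$.

An *ordinary block* is a closed interval that does not contain $0$, whose endpoints are entries of $\lambda$, and that has a further entry in its interior. One such interior entry is called *mobile*. Consider $m\ge2$ disjoint blocks $I_0,\dots,I_{m-1}$. They are ordinary, except that $I_0$ may be an *initial block*. This means that $I_0=[0,t]$, where $t>0$ is an entry of $\lambda$, which is the mobile one, and that all other blocks lie in $(7mt,\infty)$.

For $\xi\in\mathcal B\equiv I_0\times\dots\times I_{m-1}$, let $\lambda(\xi)$ be $\lambda$ with its mobile entries replaced by $\xi_0,\dots,\xi_{m-1}$. Put

$$f_j(\xi)\equiv\sum_{l\ne j}\frac1{\xi_j-\xi_l},\qquad \rho_j(\xi)\equiv\min\Big\{|\xi_j|,\ \min_{l\ne j}|\xi_j-\xi_l|\Big\}.$$

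Fix an integer $K\ge12\log(2m)$. An ordinary block $I_j$ of length $h$ is

* *isolated* if at most $2K$ other blocks have a point within distance $3h$ of $I_j$;
* *steep* if $\rho_j(\xi)\,|f_j(\xi)|>5\log(2m)$ for all $\xi\in\mathcal B$.

Lemma 7.3 shows that any $4K+3$ consecutive distinct eigenvalues of one sign provide a block of one of these two kinds.

**THEOREM 4.1.** *Suppose every block is initial, isolated or steep. Let $C$ be an integer with $C\ge10K$ and $Cr\le m-1$, and let*

$$\mathcal L\equiv\max_{\xi\in\mathcal B}\ \max_j|\ell_j(\xi)|.$$

*Then every $\Phi\in\mathcal F_r$ satisfies*

$$|\Phi(\lambda)|\le\tfrac52\,\mathcal L^{1/C}\beta,$$

*where $\beta$ is the maximum of $|\Phi|$ over the points of $J^n$ with a zero entry.*

*Proof.* Put $\alpha\equiv1/C$, so that $\alpha K\le1/10$ and $\alpha<1/100$. Define

$$M\equiv\max_{\xi\in\mathcal B}\ \max_j\ |\Psi(\lambda(\xi);\xi_j)|\;|\ell_j(\xi)|^\alpha.$$

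*Step 1: A bound in the complex plane.* Let $\xi\in\mathcal B$ have no zero entry. Put $q\equiv\Psi(\lambda(\xi);\cdot)$ and $\Pi_l(z)\equiv\prod_{i\ne l}(1-z/\xi_i)$, so that $\ell_l(\xi)=1/\Pi_l(\xi_l)$. Since $q^C$ has degree at most $m-1$, Lagrange interpolation gives $q^C=\sum_lq(\xi_l)^C\ell_l(\xi)\Pi_l$. Hence

$$|q(z)|\le M\Big(\sum_l|\Pi_l(z)|\Big)^\alpha,\qquad z\in\mathbb C.\tag{4.1}$$

In particular $|\Phi(\lambda)|\le m^\alpha M\le1.01\,M$. It remains to prove

$$M\le2.2\,\mathcal L^\alpha\beta.\tag{4.2}$$

Assume $M>0$, and let the maximum be attained at $(\xi,j)$. If $\xi_j$ is zero or an endpoint of an ordinary block, (4.2) follows from Lemma 2.2(a), (b). Suppose it is neither. No other $\xi_l$ is zero, because then $\ell_j(\xi)$ would vanish.

For $s\in I_j$, let $q_s$ be the polynomial $q$ with $\xi_j$ replaced by $s$, and put $u(s)\equiv q_s(s)$. The polynomial $\Pi\equiv\Pi_j$ does not depend on $s$. By Lemma 2.2(c) and the definition of $M$,

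$$u'(s)=\tfrac12q_s'(s),\qquad |u(s)|\le M|\Pi(s)|^\alpha,\tag{4.3}$$

with equality in the second relation at $s=\xi_j$. Abbreviate $f\equiv f_j(\xi)=\Pi'(\xi_j)/\Pi(\xi_j)$ and $\rho\equiv\rho_j(\xi)$.

*Step 2: The block is not steep.* Let $I_j$ be ordinary. Then $|u|/|\Pi|^\alpha$ has an interior maximum at $\xi_j$, so (4.3) implies

$$\operatorname{Re}\frac{q'(\xi_j)}{q(\xi_j)}=2\alpha f.$$

On the disc $|z-\xi_j|\le\rho/2$ the function $F\equiv q/(\Pi/\Pi(\xi_j))^\alpha$ is holomorphic, where the power equals $1$ at the centre. At the centre, $\operatorname{Re}(F'/F)=\alpha f$. On this disc, for $l\ne j$,

$$\left|\frac{\Pi_l(z)}{\Pi(z)}\right|=\frac{|\xi_j-z|}{|\xi_j|}\,\frac{|\xi_l|}{|\xi_l-z|}\le\frac\rho{|\xi_j|}\Big(1+\frac{|\xi_j|}\rho\Big)\le2.$$

So (4.1) gives $|F|\le(2m)^\alpha|F(\xi_j)|$. The Schwarz–Pick lemma yields

$$\alpha|f|\le\frac{4\sinh(\alpha\log(2m))}{\rho},\qquad\text{hence}\qquad\rho|f|\le5\log(2m).\tag{4.4}$$

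Thus $I_j$ is not steep, and it must be isolated.

*Step 3: Motion to a collision.* If $I_j$ is isolated, let $a$ be an endpoint nearest to $\xi_j$. If $I_j$ is initial, let $a=0$. In both cases $|u(a)|\le\beta$, and $\delta\equiv|\xi_j-a|\le\rho$.

Call an index $l\ne j$ *near* if $|\xi_l-\xi_j|\le6\delta$, and *far* otherwise. There are at most $2K$ near indices, and $\delta|f|\le K/2$. For an isolated block this follows from the definition and (4.4). For an initial block there are no near indices and $\delta|f|\le1/6$.

On the disc $|z-\xi_j|\le3\delta$ define

$$g(z)\equiv\prod_{l\ \rm far}\left(\frac{z-\xi_l}{\xi_j-\xi_l}\right)^\alpha,\qquad F_s\equiv q_s/g.$$

Let $s\ne a$ lie between $a$ and $\xi_j$, and put $\tau\equiv|s-a|/\delta\in(0,1]$. Then $|\xi_j|/|s|\le1/\tau$. Since $\log g$ is concave on the real diameter of the disc,

$$\log g(s)\le\alpha(\delta|f|+2K)\le1/4.\tag{4.5}$$

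Apply (4.1) with $\xi_j$ replaced by $s$. On the disc, a factor $|z-\xi_l|/|\xi_j-\xi_l|$ is at most $4$ if $l$ is near, and at least $1/2$ if $l$ is far. Therefore the term with index $l\ne j$ in (4.1), divided by $|\Pi(\xi_j)|$, is

$$\frac{|s-z|}{|s|}\,\frac{|\xi_l|}{|\xi_l-\xi_j|}\prod_{i\ne j,l}\frac{|z-\xi_i|}{|\xi_j-\xi_i|}\ \le\ \frac{4\delta}{|s|}\cdot\frac{2|\xi_j|}\delta\cdot2\cdot4^{2K}|g(z)|^C\ \le\ \frac{16}\tau\,4^{2K}|g(z)|^C.$$

The last bound also holds for the term with index $j$. Since $16m\le e^{K/3}$,

$$|F_s(z)|\le(16m\,4^{2K}/\tau)^\alpha|u(\xi_j)|\le e^{0.32}\tau^{-\alpha}|u(\xi_j)|.$$

Cauchy's estimate on the circle of radius $2\delta$ about $s$ gives

$$|F_s'(s)|\le\frac{e^{0.32}\tau^{-\alpha}}{2\delta}\,|u(\xi_j)|.$$

The differential equation in (4.3) can be written as

$$\frac d{ds}\big(u(s)g(s)^{-1/2}\big)=\tfrac12F_s'(s)\,g(s)^{1/2}.$$

Integrate from $a$ to $\xi_j$, and use (4.5) and $g(\xi_j)=1$:

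$$|u(\xi_j)|\le\beta g(a)^{-1/2}+\frac{e^{0.445}}{4(1-\alpha)}|u(\xi_j)|\le\beta g(a)^{-1/2}+\tfrac12|u(\xi_j)|.$$

At $z=a$ each near factor is at most $2$, so $|\Pi(a)|\le2^{2K}g(a)^C|\Pi(\xi_j)|$. Consequently

$$M=\frac{|u(\xi_j)|}{|\Pi(\xi_j)|^\alpha}\le\frac{2^{1+\alpha K}\beta}{|\Pi(a)\Pi(\xi_j)|^{\alpha/2}}\le2^{1.1}\mathcal L^\alpha\beta.$$

This proves (4.2). □

The factor $1/2$ in Lemma 2.2(c) is essential in Step 2. It keeps the maximum out of the interior of the steep blocks, where an eigenvalue might have to travel too far.

## 5. Positive Definite Matrices and Prescribed Singular Values.

We now remove all assumptions on the distribution of a positive spectrum.

Given $k\ge1$, let $K$ be the least positive integer with $K\ge12\log(40Kk+2)$, and put

$$C\equiv10K,\qquad m\equiv2kC+1,\qquad d\equiv3K^2m.\tag{5.1}$$

Then $K\ge12\log(2m)$, $C=O(\log(2k))$ and $d=O(k\log^3(2k))$.

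**THEOREM 5.1.** *Let $\lambda$ have positive entries, at least $d+1$ of them distinct. Then, in both models, every checked algorithm with $k$ products satisfies*

$$P(\lambda,\varepsilon)\le3\sqrt n\,\varepsilon\;\psi_d(\lambda)^{-1/C}.$$

*Proof.* Choose $t_0<\dots<t_d$ that attain the minimum in (1.1). Lemma 7.4 provides $m$ disjoint intervals on whose product $|\ell_j|\le14m/\psi_d(\lambda)$ for all $j$. By Lemma 7.3 each of them contains an initial, isolated or steep block. Apply Theorem 4.1 with $r=2k$, then Theorem 2.1 and (2.1). Finally, $(14m)^{1/C}\le e^{1/30}$. □

The factor $\sqrt n$ reflects the small component that $b$ typically has along one eigenvector. The dependence on $n$ disappears when the algorithm has to work for all right-hand sides.

**THEOREM 5.2.** *There is an absolute constant $c$ with the following property. Let $\lambda_1,\dots,\lambda_n>0$, $0<\varepsilon\le1/2$ and $k\ge1$. Consider either*

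*(a) all real symmetric matrices with eigenvalues $\lambda_j$, or*

*(b) all real square matrices with singular values $\sqrt{\lambda_j}$, with access to $A$ and $A^T$.*

*Suppose an algorithm uses $k$ products and, for every such $A$ and every $b$, returns $x$ with $\|b-Ax\|\le\varepsilon\|b\|$ with probability at least $1/2$. Then*

$$N_\varepsilon(\lambda)\le c\,k\log^4(2k).$$

*If $\varepsilon\le1/(2k)$ then $N_\varepsilon(\lambda)\le c\,k\log^3(2k)$. In this many iterations MINRES in case (a), and LSQR in case (b), attain the tolerance $\varepsilon$ for every such $A$ and every $b$.*

*Proof.* We first improve the accuracy by iterative refinement, as in [7]. Apply the algorithm to the current residual, check the result with one product, and accept the correction if it reduces the residual norm by the factor $\varepsilon$. The expected number of rounds for $R$ acceptances is at most $2R$. By Markov's inequality, $4R$ rounds give the tolerance $\varepsilon^R$ with probability at least $1/2$. This is a checked algorithm with at most $k'\equiv9Rk$ products. Define $C$ and $d$ by (5.1) with $k'$ in place of $k$.

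If $\lambda$ has at most $d$ distinct entries then $\psi_d(\lambda)=0$. Otherwise choose $t=(t_0,\dots,t_d)$ as in (1.1), so that $\psi_d(t)=\psi_d(\lambda)$. Our algorithm also solves systems of order $d+1$ with spectrum $t$: append the remaining eigenvalues or singular values as a known diagonal block, and pad $b$ with zeros. Theorem 5.1 gives

$$\psi_d(\lambda)\le\big(6\sqrt{d+1}\,\varepsilon^R\big)^C.$$

Take $R=\lceil c_0(1+\log(2k)/\log(1/\varepsilon))\rceil$. Since $d=O(R^2k^2)$, a sufficiently large absolute constant $c_0$ ensures $6\sqrt{d+1}\,\varepsilon^R\le\varepsilon$. Hence

$$N_\varepsilon(\lambda)\le d=O(Rk\log^3(2Rk)).$$

Here $R=O(\log(2k))$, and $R=O(1)$ if $\varepsilon\le1/(2k)$. □

Thus deflation, block iterations and randomized preconditioning can save only logarithmic factors over the worst case of MINRES on a given positive spectrum, provided all products used in their construction are counted. The theorem does not restrict methods that read individual entries of $A$, and it does not count storage or orthogonalization.

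**EXAMPLE 2.** Let $\lambda_j=j/n$, as in [10, Example 6]. Put $h=\lfloor\sqrt n\rfloor$, and select the eigenvalues $t_j=j^2/n$ for $1\le j\le h$. Then

$$|\ell_j(t)|=\frac{2\,(h!)^2}{(h-j)!\,(h+j)!}\le2,$$

so $\psi_{h-1}(\lambda)\ge1/(2h)$. For $\varepsilon<1/(2\sqrt n)$, every algorithm in Theorem 5.2 needs at least a constant times $\sqrt n/\log^3(2n)$ products.

## 6. Indefinite Matrices.

Theorem 4.1 does not require positive eigenvalues, but the selection in Lemma 7.4 does. For indefinite matrices we use a simpler selection, at the price of a logarithmic dependence on the gaps.

Let all $\lambda_j$ be nonzero, and let $0<\gamma\le1$ be such that distinct points of $\{0,\lambda_1,\dots,\lambda_n\}$ are at least $\gamma\max_j|\lambda_j|$ apart.

**THEOREM 6.1.** *Let $0<\varepsilon\le1/2$. Suppose an algorithm with $k\ge1$ products attains the relative residual $\varepsilon$ with probability at least $1/2$ for every real symmetric system with eigenvalues $\lambda$. Then*

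$$N_\varepsilon(\lambda)=O\big(k\log^3(2k/\gamma)\big).$$

*Proof.* Consider first a checked algorithm with $k$ products. Let $K$ be the least integer with $K\ge12\log(40Kk+2)$ and $K\ge8\log(2/\gamma)$. Put

$$C=10K,\qquad m=2kC+1,\qquad d+1=(m+1)(4K+3).$$

Then $d=O(k\log^2(2k/\gamma))$. Use Lemma 7.5 in place of Lemma 7.4 in the proof of Theorem 5.1. Since $(2/\gamma)^{8/C}\le e^{1/10}$, we again obtain $P(\lambda,\varepsilon)\le3\sqrt n\,\varepsilon\,\psi_d(\lambda)^{-1/C}$.

Now repeat the proof of Theorem 5.2. The same $\gamma$ is valid for every subset of the eigenvalues, and $R=O(\log(2k/\gamma))$ suffices. □

We do not know whether the dependence on $\gamma$ can be removed.

## 7. Appendix.

We first identify the functions of the spectrum that determine the answers to fixed queries.

**LEMMA 7.1.** *Let $\nu$ be a finite signed measure on $J^n$ with $\int\Phi\,d\nu=\Phi(\lambda)$ for all $\Phi\in\mathcal F_{2k}$. In both models, the law of the answers of $A_\lambda$ to $k$ fixed queries is the $\nu$-integral of the corresponding laws for $A_\mu$.*

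*Proof.* In the symmetric model it suffices to consider $Y=A_\mu V$, where $V$ has at most $k$ orthonormal columns. The law of $Y$ is invariant under left multiplication by orthogonal matrices that fix $V$. The orbits of this compact group are determined by $V^TY$ and $Y^TY$. So $Y$ is obtained from this pair by drawing a uniform point of the orbit, a rule that does not depend on $\mu$.

Let $D=\operatorname{diag}(\mu)$, and let $G$ be a standard Gaussian matrix of the same size as $V$. Since $O^TV$ has the law of $G(G^TG)^{-1/2}$, the pair has the law of a fixed function of

$$(G^TG,\ G^TDG,\ G^TD^2G).$$

It therefore suffices to prove the assertion for this triple. The rows of $G$ are independent, so the characteristic function of the triple at real symmetric $(X_0,X_1,X_2)$ is $\prod_i\chi(\mu_i)$, where $\chi$ is continuous and

$$\chi(s)^{-2}=\det\big(I-2\sqrt{-1}\,(X_0+sX_1+s^2X_2)\big).$$

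As a function of $\mu$ it belongs to $\mathcal F_{2k}$. The assertion follows because a finite signed measure is determined by its Fourier transform.

In the general model consider $(A_\mu V,A_\mu^TZ)$, where $V$ and $Z$ each have at most $k$ orthonormal columns. Use the orthogonal matrices that fix $Z$ for the first component, and those that fix $V$ for the second. The same argument reduces the assertion to

$$(G^TG,\ H^TH,\ G^TDG,\ H^TDH,\ G^TD^{1/2}H),$$

with independent Gaussian $G$ and $H$. Now

$$\chi(s)^{-2}=\det\left(I-2\sqrt{-1}\begin{pmatrix}X_0+sX_1&\sqrt s\,X_2\\ \sqrt s\,X_2^T&X_3+sX_4\end{pmatrix}\right).$$

This is an even polynomial in $\sqrt s$ of degree at most $4k$, hence a polynomial in $s$ of degree at most $2k$. □

Next we show that an exact identity of this kind survives adaptivity. The general model is included, since its products are products with $\operatorname{diag}(A,A^T)$.

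**LEMMA 7.2.** *Let $\sigma$ be a finite signed measure on real square matrices. Suppose its image under $A\mapsto(Av_1,\dots,Av_k)$ is zero for all fixed $v_1,\dots,v_k$. Then its image under $A\mapsto(y_1,\dots,y_k)$ is zero whenever $y_j=Av_j(y_1,\dots,y_{j-1})$ with Borel functions $v_j$.*

*Proof.* Suppose first that the $v_j$ are continuous. Add independent centred Gaussian noise with covariance $\eta^2I$ and density $\varphi_\eta$ to each answer, before the next query is chosen. The resulting signed measure on the answers has density

$$\int\prod_{j=1}^k\varphi_\eta\big(y_j-Av_j(y_1,\dots,y_{j-1})\big)\,d\sigma(A).$$

For fixed $y$ the queries are fixed, so this integral vanishes. Test against a bounded continuous function and let $\eta\to0$. Dominated convergence proves the assertion.

Now let the $v_j$ be Borel. By the theorems of Lusin and Tietze, $v_j$ agrees with a continuous function outside a set of measure less than $\eta$, measured by the image of $|\sigma|$ under the first $j-1$ answers. The original and the continuous strategy then produce the same answers outside a set of $|\sigma|$-measure at most $k\eta$. So the image of $\sigma$ has total variation at most $2k\eta$, for every $\eta>0$. □

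The next lemma produces the blocks. If no gap is short, the eigenvalues spread geometrically, and this creates a steep block.

**LEMMA 7.3.** *Let $K\ge12\log(2m)$, and let $W_0,\dots,W_{m-1}$ be disjoint compact intervals in increasing order. Suppose $W_j$ does not contain $0$ and contains $4K+3$ distinct entries of $\lambda$. Then $W_j$ contains an ordinary block that is isolated or steep, however the other blocks $I_l\subset W_l$ are chosen.*

*Proof.* Let $y_0<\dots<y_{2K+1}$ be every second one of these entries. Each $[y_i,y_{i+1}]$ is an ordinary block. Let $p^-$ be the left end of $W_{j-K}$ and $p^+$ the right end of $W_{j+K}$, with $p^\pm=\pm\infty$ if the interval does not exist. The block $[y_i,y_{i+1}]$ is isolated if

$$3(y_{i+1}-y_i)\le\min\{y_i-p^-,\ p^+-y_{i+1}\}.$$

Suppose this fails for every $i$. Then $p^-$ and $p^+$ are not both infinite. At least $K$ of the blocks lie on one side of $(p^-+p^+)/2$, by symmetry on the left. So $p^-$ is finite, and

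$$y_{i+1}-p^->\tfrac43(y_i-p^-),\qquad0\le i<K.$$

Take $I_j=[y_3,y_4]$. For $\xi_j\in I_j$ put $D=\xi_j-p^-$. Since $(4/3)^3>2$ and $(4/3)^{K-4}\ge m+1$,

$$\xi_j-y_0\ge D/2,\qquad y_K-\xi_j\ge mD.$$

Hence $\rho_j\ge D/2$. The terms of $f_j$ with $l<j$ are positive, and $K$ of them are at least $1/D$. Those with $l>j$ sum to at least $-1/D$. Thus $\rho_jf_j\ge(K-1)/2>5\log(2m)$. □

It remains to place the intervals so that the Vandermonde coefficients stay bounded. For positive eigenvalues we let the number of skipped eigenvalues grow slowly with the distance from the origin. This makes the bound independent of how tightly they cluster.

**LEMMA 7.4.** *Let $m\ge2$, $K\ge12\log(2m)$ and $d=3K^2m$. Let $0<t_0<\dots<t_d$ and $L=\sum_\nu|\ell_\nu(t)|$. There are disjoint compact intervals $W_0,\dots,W_{m-1}$, in increasing order, such that*

$$|\ell_j(\xi)|\le14mL\qquad\text{for all $j$ and all }\xi\in W_0\times\dots\times W_{m-1}.$$

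*Each interval lies in $(0,\infty)$ and contains $4K+3$ of the $t_\nu$, except that $W_0$ may be the initial block $[0,t_0]$.*

*Proof.* Put $w=4K+3$ and

$$D_i=2w\big(1+\lceil\log_2(i+1)\rceil\big),\qquad n_0=0,\qquad n_{i+1}=n_i+w+D_i.$$

For $i\ge1$, at least $(i+1)/2$ indices $l<i$ satisfy $D_i-D_l\ge2w$. Therefore

$$n_i+w=(i+1)w+\sum_{l<i}D_l\le iD_i,\qquad i\ge1.\tag{7.1}$$

Since $w\le5K$ and $1+\lceil\log_2m\rceil\le K/4$, we have $n_{m-1}+w\le d$. Define $W_i=[t_{n_i},t_{n_i+w-1}]$. Exactly $D_i$ of the nodes $t_\nu$ lie between $W_i$ and $W_{i+1}$.

If $t_{w-1}>7mt_0$, replace $W_0$ by $[0,t_0]$. On this interval every $|\ell_j(\xi)|$ increases with $\xi_0$. In either case it therefore suffices to consider $\xi$ in the original intervals with $\xi_0\le7mt_0$.

Fix $j$. The function $\log|\ell_j(\xi)|$ is convex in $\xi_j\in W_j$, so we may also assume that $\xi_j$ is an endpoint of $W_j$. Write $\xi_j=t_\nu=T$ and

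$$\phi(s)\equiv\log\frac s{|s-T|}.$$

Then $\log|\ell_j(\xi)|=\sum_{l\ne j}\phi(\xi_l)$ and $\log|\ell_\nu(t)|=\sum_{i\ne\nu}\phi(t_i)$. We compare these sums by counting points in level sets. Let $i_0$ be the first index for which $W_{i_0}$ contains a point larger than $T/2$, and put $D=D_{i_0}$.

For $y>0$ the set $\{s>0:\phi(s)>y\}$, with $T$ included, is an interval in $(T/2,\infty)$. Suppose it contains $a$ points $\xi_l$ with $l\ne j$. Together with $\xi_j$ they come from $a+1$ consecutive intervals with indices at least $i_0$. So the set contains at least $aD$ nodes other than $t_\nu$.

The set $\{s>0:\phi(s)<-y\}$ is an interval $(0,\tau)$ with $\tau<T/2$. Suppose it contains $a$ of the points $\xi_l$. Then $a<m$, and it contains at most $n_{a'}+w$ nodes, where $a'=\min\{a,i_0\}$. If $a\ge1$, this number is at most $aD$, by (7.1) and $w\le D$. If $a=0$, it is at most $D$, and there are no nodes at all unless $t_0<\tau\le\min\{\xi_0,T/2\}$. The corresponding $y$ form a set of measure at most $\log(2\xi_0/t_0)\le\log(14m)$.

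Integrating both comparisons over $y>0$ gives

$$\log|\ell_j(\xi)|\le\frac1D\log|\ell_\nu(t)|+\log(14m).$$

Since $\sum_\nu\ell_\nu(t)=1$, we have $L\ge1$, and the bound follows. □

Finally we give the selection for eigenvalues of both signs.

**LEMMA 7.5.** *Let $d+1=(m+1)w$, where $w=4K+3$. Let $t_0<\dots<t_d$ be nonzero and satisfy the gap condition of §6, and let $L=\sum_\nu|\ell_\nu(t)|$. There are $m$ disjoint compact intervals, each containing $w$ nodes and not containing $0$, on whose product $|\ell_j(\xi)|\le(2/\gamma)^8L$ for all $j$.*

*Proof.* Scale so that $\max|t_\nu|=1$. Split the nodes into $m+1$ consecutive groups of size $w$, and take their convex hulls. Discard the hull that contains $0$, or any hull if none does. By convexity we may again assume that $\xi_j$ is a node $t_\nu$.

For every interval $I$,

$$\Big|\#\{l\ne j:\xi_l\in I\}-\frac1w\#\{i\ne\nu:t_i\in I\}\Big|\le4.$$

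Indeed, only four groups can contribute to the difference: the two cut by the ends of $I$, the discarded group, and group $j$.

For $c=0$ and $c=t_\nu$, the distances from $c$ to the counted points lie in $[\gamma,2]$, where

$$\log\frac{|s-c|}2=-\int_\gamma^2\mathbf 1_{\{|s-c|\le y\}}\,\frac{dy}y.$$

Sum over the points and subtract the results for the two values of $c$. This gives

$$\log|\ell_j(\xi)|\le\frac1w\log|\ell_\nu(t)|+8\log(2/\gamma)\le\log L+8\log(2/\gamma).\qquad\square$$
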